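# Nash Controllers in Linear-Quadratic Games with Asynchronous, State-Independent Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the linear-quadratic stochastic differential game of Aggarwal, Başar and Maity, in which two opposing controllers receive the state intermittently from their own schedulers. Their main theorem asserts that certainty-equivalent controllers are in equilibrium, under a Riccati condition that forces the plant to be stable. We show that the assertion is false in general and prove a replacement that covers unstable plants.

Throughout, transmission times lie on a grid of step $h$, are public, and are independent of the state. The full-information game has a stabilizing solution, the cost observes every mode, and the noise excites every mode. Suppose that the minimizer's schedule satisfies a Riccati inequality. Suppose also that either each player can control the plant or simultaneous transmissions have bounded mean waiting time. Then there is an exact, mean-square stable equilibrium in linear policies with private Gaussian randomization. The schedule need not be stationary. With the full-information terminal cost, no deviation gains more than a fixed constant in total cost, on any horizon.

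For Bernoulli schedulers we identify the critical silence probability, which is sharp when the maximizer can control the plant. Below it, for nondegenerate Bernoulli schedulers, certainty equivalence is an equilibrium exactly when the players are decoupled. In general it is an $O(h^3)$-equilibrium, and the exponent is optimal.

## I. Introduction

Pursuit-evasion, perimeter defense and network security all involve opposing teams that act on one dynamical system through communication links. When transmissions are costly, each team uses its link sparingly and at its own times. The teams then hold different information, and neither knows everything that the other knows.

Aggarwal, Başar and Maity [1] model this by a linear-quadratic (LQ) game in which each player consists of a scheduler and a remote controller. They first fix the schedulers and look for equilibrium controllers, and then optimize the schedulers. The present paper concerns the first step. Its difficulty is that a controller must forecast its opponent's input, which depends on samples it has not seen, while its own input alters the opponent's later samples.

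### A. Related Work

*1) Networked control systems:* Critical transmission probabilities are known for Kalman filtering [2] and for minimax control over lossy channels [3]. For fixed sampling times, [4] solves the sampled-data $H_\infty$ problem with a certainty-equivalent (CE) controller and a conjugate-point condition. Our Assumption 2, and the minimizer's half of Lemma 1, adapt that idea to random schedules. These works design one estimator or controller and do not treat two privately informed players.

*2) Networked games:* Asynchronous sampling appears in [5], and games with one intermittently informed player in [6], [7]. The closest result is [1, Theorem 2]. It states that, for all fixed schedulers, the CE pair is the unique equilibrium, provided the maximizer's open-loop Riccati equation is solvable.

For LQ games with private noisy measurements, Willman [8] gave formal solutions, and [9] treats common beliefs that do not depend on the policies. Gaussian randomization by the maximizer goes back to Başar and Mintz [10]. Failures of certainty equivalence under a shared channel are exhibited in [11]. Recent work computes approximate equilibria with truncated beliefs [12], studies best-response iterations [13], or characterizes linear equilibria as fixed points [14]. We know of no earlier valid existence theorem for the asynchronous infinite-horizon game.

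For public, state-independent schedules on a grid, and under Assumption 1 below, the contributions are as follows.

1. **Equilibrium Controllers with Bounded Regret:** Under a Riccati inequality for the minimizer's schedule, together with controllability or recurrent simultaneous transmissions, one pair of linear-Gaussian policies is optimal up to a constant on all horizons at once (Theorem 1).
2. **Critical Probability:** For Bernoulli schedulers, the Riccati condition of [1] is replaced by a threshold that admits unstable plants. It is sharp if the maximizer can control the plant (Theorem 2).
3. **Scope of Certainty Equivalence:** For nondegenerate Bernoulli schedulers below the threshold, we determine when the CE pair is an equilibrium, and the order of its error as $h\to0$ (Theorem 3).

**Organization:** Sections II and III set up the game. Section IV states the existence theorem, and Section V treats Bernoulli schedulers. Section VI gives examples and Section VII lists open questions. The theorems are proved in Appendices I–III.

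**Notations:** We write $|x|_Q^2=x^\top Qx$, and $X\succeq Y$ if $X-Y$ is positive semidefinite. The opponent of player $\mathrm P_i$ is $\mathrm P_j$, with $j=3-i$. The positive constants $C,\epsilon$ may change from line to line. They never depend on a horizon or a policy.

## II. Problem Formulation

The state obeys
$$dx=(Ax+B_1u_1+B_2u_2)\,dt+G\,dW,\qquad x(0)\sim\mathcal N(0,\Sigma_0),\tag{1}$$
where $W$ is a standard Brownian motion independent of $x(0)$. The running cost is $c=|x|_Q^2+|u_1|^2-|u_2|^2$, with $Q\succeq0$. The control weights $R_i\succ0$ of [1] are absorbed by replacing $B_i$ with $B_iR_i^{-1/2}$. Player $\mathrm P_1$ minimizes, and $\mathrm P_2$ maximizes,
$$J=\limsup_{m\to\infty}\frac{J_m}{mh},\qquad J_m=\mathbb E\Big[\int_0^{mh}c\,dt+|x(mh)|_P^2\Big],\tag{2}$$
where $P$ is the full-information Riccati matrix of Section III.

By (6) below, this is the completed-square criterion analyzed in [1, eq. (14)]. The terminal term has no effect on $J$ when $\mathbb E|x(T)|^2=o(T)$. Some convention on unstable play is needed even with full information [15].

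### A. Communication-constrained LQ Games

As in [1, Section V], transmissions occur at multiples of $h>0$. If $\gamma_{i,k}=1$, the controller of $\mathrm P_i$ receives $x_k:=x(kh)$. If $\gamma_{i,k}=0$, it receives nothing. The *schedule* $\gamma_k=(\gamma_{1,k},\gamma_{2,k})$, $k\ge0$, has an arbitrary known law and is independent of $(x(0),W)$. The communication charges of [1] are then unaffected by the controllers, so we omit them.

### B. Information Structures and Nash Equilibrium

At time $kh$, the information $\mathtt I_i$ of controller $i$ consists of the public history $\nu=(\gamma_0,\dots,\gamma_k)$, the vector $y_i$ of samples it has received, and an independent private random seed. A *policy* maps this information measurably to the next input segment
$$u_{i,\nu}=u_i(kh+\cdot)\in\mathcal U_i:=L^2([0,h];\mathbb R^{n_{u_i}}).$$
A pair of policies is *admissible* if both inputs have finite expected energy on bounded intervals. An *equilibrium* is a saddle point of $J$ with respect to admissible deviations.

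A policy is *linear-Gaussian* if
$$u_{i,\nu}=H_{i,\nu}\,y_i+n_{i,\nu}.\tag{3}$$
Here the $H_{i,\nu}$ are linear maps, and the seed $n_i=(n_{i,\nu})_\nu$ is a centered Gaussian family in $\mathcal U_i$.

## III. Background and Preliminaries

**Assumption 1.** The pair $(A,Q^{1/2})$ is observable and $(A,G)$ is controllable. The equation
$$A^\top P+PA+Q+P(B_2B_2^\top-B_1B_1^\top)P=0\tag{4}$$
has a minimal solution $P\succeq0$. With $K_i:=(-1)^iB_i^\top P$, the matrix $\tilde A:=A+B_1K_1+B_2K_2$ is Hurwitz.

All of these properties except controllability of $(A,G)$ are used in [1]. Put
$$d_i=u_i-K_ix,\qquad d=(d_1,d_2),\qquad \ell_i=|d_i|^2-|d_j|^2,\qquad J^*=\operatorname{tr}(PGG^\top).$$
Then (1) becomes
$$dx=(\tilde Ax+B_1d_1+B_2d_2)\,dt+G\,dW,\tag{5}$$
and Itô's formula for $|x|_P^2$ gives
$$J_m=\operatorname{tr}(P\Sigma_0)+mhJ^*+\mathbb E\int_0^{mh}\ell_1\,dt.\tag{6}$$
Thus $\mathrm P_i$ minimizes the integral of $\ell_i$.

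The *CE policy* of [1] is $u_i=K_i\hat x_i$. The estimate follows $\dot{\hat x}_i=\tilde A\hat x_i$ and is reset to $x$ whenever $\mathrm P_i$ receives a sample. It starts from $0$ unless stated otherwise. With $F_i:=A+B_jK_j$, the error $e_i=x-\hat x_i$ satisfies, between resets,
$$de_i=(F_ie_i+B_jd_j)\,dt+G\,dW,\qquad d_i=-K_ie_i.\tag{7}$$
Let $\Lambda_i=K_i^\top K_i$ and
$$\mathcal R_i(D)=F_i^\top D+DF_i+\Lambda_i+DB_jB_j^\top D.\tag{8}$$
The additional hypothesis of [1, Theorem 2] is that some $S\succeq0$ solves
$$A^\top S+SA+Q+SB_2B_2^\top S=0.\tag{9}$$

We use the Riccati comparison theorem [16, Chapter 4]: a solution of a symmetric Riccati differential equation that starts between a subsolution and a supersolution exists, and stays between them, as long as they do.

## IV. Equilibrium Controller Policy

In place of (9) we impose a condition that accounts for how often $\mathrm P_1$ transmits.

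**Assumption 2.** There are $\epsilon_0>0$ and uniformly bounded $C^1$ matrix functions $D_k\succeq0$ on $[0,h]$, with $D_k$ depending on $(\gamma_0,\dots,\gamma_k)$, such that
$$-\dot D_k\succeq\mathcal R_1(D_k)+\epsilon_0\Lambda_1,\qquad D_k(h)\succeq\mathbb E\big[(1-\gamma_{1,k+1})D_{k+1}(0)\mid\gamma_0,\dots,\gamma_k\big].\tag{10}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, together with at least one of the following:*

*(a) $(A,B_1)$ and $(A,B_2)$ are controllable;*

*(b) $\sup_k\mathbb E(\tau_k-k)<\infty$, where $\tau_k=\min\{l\ge k:\gamma_l=(1,1)\}$.*

*Then there are linear-Gaussian policies $\mu_1^*,\mu_2^*$ under which $\sup_t\mathbb E|x(t)|^2<\infty$, and a constant $C$, such that*
$$J_m(\mu_1^*,\mu_2)-C\ \le\ J_m(\mu_1^*,\mu_2^*)\ \le\ J_m(\mu_1,\mu_2^*)+C\tag{11}$$
*for every $m$ and all admissible deviations $\mu_1,\mu_2$. In particular, $(\mu_1^*,\mu_2^*)$ is an equilibrium.*

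*Proof.* See Appendix I. ∎

The deviations in (11) may be nonlinear, randomized and tailored to the horizon $m$. If the terminal term is removed from (2), the pair remains an equilibrium against all deviations of $\mathrm P_2$, and against all deviations of $\mathrm P_1$ with $\mathbb E|x(T)|^2=o(T)$. Under (a), the controllers need never share a sample.

The main point of the proof is the identity (22). It expresses what the players can gain from their whole private histories through their current state-estimation errors. This gives bounds that do not depend on the horizon.

## V. Bernoulli Scheduler Policies

Now let all $\gamma_{i,k}$ be independent, with silence probabilities
$$\mathbb P(\gamma_{1,k}=0)=p_1=p,\qquad\mathbb P(\gamma_{2,k}=0)=p_2=q.$$
This is the scheduler class optimized in [1].

### A. The Critical Probability

Consider the boundary value problem
$$-\dot D=\mathcal R_i(D)\ \text{ on }[0,h],\qquad D(h)=p_iD(0),\qquad D\succeq0.\tag{12}$$
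Let $p_c$ be the supremum of those $p\in[0,1]$ for which (12) is solvable with $i=1$, where $\sup\emptyset=0$. It depends neither on $q$ nor on $G$.

**Theorem 2.** *Let Assumption 1 hold.*

1. *If $p<p_c$, then Assumption 2 holds. If also $q<1$ or (a) holds, the conclusions of Theorem 1 follow.*
2. *Let $p>p_c$ and let $(A,B_2)$ be controllable. For every $M$, $\mathrm P_2$ has a policy that uses no samples and secures $\liminf_m(mh)^{-1}\mathbb E\int_0^{mh}c\,dt\ge M$ against every admissible opponent. The game therefore has no finite value.*
3. *If (9) has a solution $S\succeq0$, then $A$ is Hurwitz and $p_c=1$. If moreover $A+B_2B_2^\top S$ is Hurwitz, then Assumption 2 holds for every schedule, Bernoulli or not.*
4. *Whether or not (9) is solvable, $p_c\to1$ as $h\to0$.*

*Proof.* See Appendix II. ∎

### B. Certainty-Equivalent Controllers

Let $\rho_j\ge0$ be the most by which $\mathrm P_j$ can improve $J$ by deviating from the CE pair.

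**Theorem 3.** *Let Assumption 1 hold, with $0<p<p_c$ and $0<q<1$. Each $\rho_j$ is attained by a mean-square stable deviation, and the following hold.*

1. *The CE pair is an equilibrium if and only if*
$$B_1^\top PA^lB_2=0\quad\text{and}\quad B_2^\top PA^lB_1=0\qquad\text{for all }l\ge0.\tag{13}$$
2. *For fixed $p,q\in(0,1)$ and $h\to0$, we have $\rho_1+\rho_2=O(h^3)$, and the cost of the CE pair is within $O(h^3)$ of the equilibrium value. If $B_2^\top\Lambda_1G\ne0$, then $\liminf_{h\to0}\rho_2/h^3>0$.*

*Proof.* See Appendix III. ∎

Part 1 contradicts [1, Theorem 2], as Example 1 makes explicit. The proof in [1] resets $\mathrm P_2$'s estimate of $\hat x_1$ to the true state whenever $\mathrm P_2$ receives a sample. That step is justified only if $\mathrm P_1$ receives the same sample. Part 2 shows that the CE cost used for scheduler design in [1] is nevertheless accurate on a fine grid.

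## VI. Performance Evaluation

**Example 1 (Failure of certainty equivalence).** Take $A=-1$, $B_1=B_2=G=1$ and $Q=3/4$. Then $P=3/8$, $\tilde A=-1$, and $S=1/2$ is a stabilizing solution of (9). All hypotheses of [1, Theorem 2] hold, but (13) fails. The CE pair is therefore not an equilibrium for any $h>0$ and $p,q\in(0,1)$. Theorem 2 supplies one.

**Example 2 (Plants that are not stable).** Consider a scalar plant with $B_1B_2\ne0$ and small $h$. Put
$$\omega^2=A^2-B_2^2Q,\qquad \psi=\frac{\sinh\omega h}{\omega},\qquad \chi_\pm=\cosh\omega h\pm\psi F_1.$$
The differential equation in (12) sends $D(h)=z$ to $D(0)=(\chi_+z+\psi\Lambda_1)/(\chi_--\psi B_2^2z)$. The boundary condition is then a quadratic equation in $z$. For $p>0$ it has a positive root exactly when $\chi_--p\chi_+\ge2\psi|B_1B_2|P\sqrt p$. Hence
$$p_c=\Big(\frac{1-\psi|B_1B_2|P}{\chi_+}\Big)^2.\tag{14}$$

The two examples of [1] have $A=1.5$ and $A=0$, so neither satisfies (9). With $h=0.01$, formula (14), applied coordinatewise in the second example, gives $p_c\approx0.817$ and $p_c\approx0.934$. The silence probabilities $0.4013$ and $0.8289$ computed in [1] lie below these thresholds.

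**Example 3 (Randomization can be necessary).** Take $A=\Sigma_0=0$, $B_1=G=Q=1$, and $B_2=b$ with $1/2<b^2<1$. Let $p=0$ and $q=1$. Then $P>1$, and Theorem 2 gives an equilibrium for small $h$.

Write $u_1=-\hat x+r$, where $\dot{\hat x}=u_1$ and $\hat x$ is reset to $x$ at each grid time. If $u_2=0$, Itô's formula for $x^2$ gives
$$J_m\ge V_0T+\mathbb E\int_0^Tr^2dt,\qquad T=mh,\quad V_0=1+h/2,$$
and $r=0$ gives $J=V_0$. Against a deterministic $u_2$, $\mathrm P_1$ can apply this regulator to the noise-driven part of the state and $K_1$ to the remaining, known part. By (6), this gives $J\le V_0$.

Now let $u_2=\delta\varsigma(t)$, where $\varsigma$ takes independent standard normal values on consecutive blocks of equally many steps. With $r=0$, the steady-state cost of a unit constant input tends to $2b^2-1>0$ as $h\to0$. So for small $h$ and long blocks, $r=0$ gives $J=V_0+\theta\delta^2$ with $\theta>0$.

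By Lemma 2 below, we need only consider $r$ linear in the increments $W((k+1)h)-W(kh)+bh\delta\varsigma(kh)$, since independent noise only adds cost. Let the part of $r$ driven by $W$ have energy $a^2T$. Comparing covariances, the part driven by $\varsigma$ has energy at most $C\delta^2a^2T$. The regulator is stable and the cost is convex in $r$, so
$$J_m\ge T(V_0+a^2+\theta\delta^2-C\delta^2a)-O(1)\ge T(V_0+\theta\delta^2-C^2\delta^4/4)-O(1).$$
Taking $\delta$ small shows that the value exceeds $V_0$. No nonrandomized policy of $\mathrm P_2$ secures it.

## VII. Conclusions & Discussion

Under the hypotheses of Theorem 1, the asynchronous controller game has a stable linear-Gaussian equilibrium with uniformly bounded regret. For Bernoulli schedulers and controllable plants, $p_c$ separates existence of such an equilibrium from infinite value.

The construction uses compactness, and we do not claim uniqueness, finite memory or a closed form. The case $p=p_c$ is not settled in general. State-dependent schedulers, and equilibria of the scheduling game built on the exact controller value, are also left open.

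## Appendix I: Proof of Theorem 1

We solve finite-dimensional games on finite horizons, derive bounds that are uniform in the horizon, and pass to the limit. Only histories of positive probability are considered. If $\Sigma_0$ is singular, a sample of $x(0)$ is recorded in coordinates on the range of $\Sigma_0$.

### A. Two Lemmas

For a random vector $\xi$, let $\eta(t)=x(t)-e^{\tilde A(t-kh)}\xi$. Since $\tilde A$ is Hurwitz, (5) gives
$$\sum_{l=k}^m\mathbb E|\eta(lh)|^2+\mathbb E\int_{kh}^{mh}|\eta|^2dt\le C\Big(\mathbb E|x_k-\xi|^2+m-k+\mathbb E\int_{kh}^{mh}|d|^2dt\Big).\tag{15}$$
The same holds conditionally on the history up to step $k$.

**Lemma 1.** *Let $\mathrm P_i$ switch to the CE policy at time $kh$, starting from an estimate $\xi$. For every admissible opponent and every bounded stopping time $\sigma\ge k$ of the schedule, conditionally on the past,*
$$\mathbb E\int_{kh}^{\sigma h}(\ell_i+\epsilon|d|^2)\,dt\le C\big(|x_k-\xi|^2+\|G\|^2\,\mathbb E(\sigma-k)\big).\tag{16}$$
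*This also holds for the noise-free system $G=0$.*

*Proof.* By Itô's formula, it suffices to find a bounded $\bar D_i\succeq0$ such that the jumps of $|e_i|^2_{\bar D_i}$ have nonpositive conditional mean and
$$\operatorname{drift}|e_i|^2_{\bar D_i}\le-\ell_i-\epsilon|d|^2+C\|G\|^2.\tag{17}$$

For $i=1$, (7) and (10) bound the drift of $|e_1|^2_{D_k}$ by $-(1+\epsilon_0)|d_1|^2+|d_2|^2+C\|G\|^2$. The second inequality in (10) controls the jumps. Take $\bar D_1=D_k/(1+\epsilon_0/2)$.

For $i=2$, put $e=e_2$ and $v=d_1+K_1e$, so that $de=(Ae+B_1v)dt+G\,dW$. The computation behind (6), applied to $(e,v,0)$ in place of $(x,u_1,u_2)$, shows that $|e|_P^2$ has drift $-\ell_2-|e|_Q^2-|v|^2+J^*$. By observability, $A-H_0Q^{1/2}$ is Hurwitz for some $H_0$. A suitably scaled Lyapunov matrix $Y\succ0$ for it satisfies
$$\operatorname{drift}|e|_Y^2\le-|e|^2+C(|e|_Q^2+|v|^2+\|G\|^2).\tag{18}$$
Since $|d|^2\le C(|e|^2+|v|^2)$, the matrix $\bar D_2=P+\delta Y$ satisfies (17) for small $\delta>0$. Resets only decrease $|e|^2_{\bar D_2}$. ∎

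The next lemma uses the standard device of purified outputs (see [17]). Given a linear-Gaussian $\mu_j$, let $\tilde y_\nu$ be the samples that $\mathrm P_i$ would receive along $\nu$ if $u_i\equiv0$.

**Lemma 2.** *Let $\mu_j$ be linear-Gaussian.*

1. *The errors of $\mathrm P_i$'s conditional estimates of the state, and of $\mathrm P_j$'s samples and seed, do not depend on $\mathrm P_i$'s policy. Given $\nu$, they are independent of $\mathtt I_i$.*
2. *On a finite horizon, every admissible policy of $\mathrm P_i$ has the same cost and input second moments as a linear-Gaussian policy of the form*
$$u_{i,\nu}=\Theta_\nu\tilde y_\nu+n'_\nu.\tag{19}$$

*Proof.* Along $\nu$, each variable is a linear function of the Gaussian primitives $(x(0),W,n_j)$ plus a linear function of $\mathrm P_i$'s own inputs. By induction on time, $\mathtt I_i$ is generated by $\nu$, $\tilde y_\nu$ and $\mathrm P_i$'s seed. Part 1 follows by Gaussian conditioning.

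For part 2, define all the $u_{i,\nu}$ on the same primitives and seed. Let $\Theta_\nu\tilde y_\nu$ be the linear least-squares approximation of $u_{i,\nu}$. Each primitive is a linear function of $\tilde y_\nu$ plus a centered term independent of $\tilde y_\nu$ and the seed. The remainders $u_{i,\nu}-\Theta_\nu\tilde y_\nu$ are therefore orthogonal to all primitives.

Replace the remainders by an independent centered Gaussian family $n'$ with the same joint second moments. This preserves every quadratic cost. Finally, $\tilde y_\nu$ equals $y_i$ minus a linear function of earlier own inputs, so recursive substitution puts (19) in the form (3). ∎

We also need a nondegeneracy property. The one-step noises $w_l=\int_{lh}^{(l+1)h}e^{A((l+1)h-t)}G\,dW$ have nonsingular covariance, because $(A,G)$ is controllable. Under linear-Gaussian policies, given the history and seeds, $(x_0,w_0,\dots,w_{k-1})$ is an invertible affine function of $(x_0,\dots,x_k)$. Consequently:

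**(ND)** The conditional covariance of the samples up to step $k$ has a positive lower bound that depends only on $k$ and on a bound for the gains used before step $k$.

### B. Finite Games

Choose increasing finite-dimensional subspaces $\mathcal U_i^L\subset\mathcal U_i$ with dense union. Let each contain all functions $s\mapsto K_ie^{\tilde As}\xi$ and $s\mapsto B_i^\top e^{A^\top(h-s)}\xi$. CE policies and minimum-energy steering inputs then take values in $\mathcal U_i^L$.

**Lemma 3.** *The game $J_L$ with $\mathcal U_i^L$-valued policies has a linear-Gaussian saddle point.*

*Proof.* Fix a linear-Gaussian $\mu_j$. Stack the $\tilde y_\nu$ over all histories and let $\Sigma$ be their covariance. Let $\Theta=\operatorname{diag}(\Theta_\nu)$, and let $X$ be the second moment of the stacked inputs of $\mathrm P_i$. By Lemma 2, the attainable pairs $(\Theta,X)$ form the convex set $X\succeq\Theta\Sigma\Theta^\top$, on which $J_L$ is affine.

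Let $\Psi_i(\Theta,X,\mu_j)$ be the policy (3) obtained from (19) with $\operatorname{Cov}n'=X-\Theta\Sigma\Theta^\top$. We identify policies with their gains and seed covariance. Then $\Psi_i$ is continuous.

*Truncation.* For histories $\nu$ ending at step $k$, consider the bounds
$$\operatorname{tr}X_{\nu\nu}\le\alpha_k,\qquad\|H_{i,\nu}\|^2+\mathbb E\|n_{i,\nu}\|^2\le b_k.$$
The first bounds cut out a set $\mathcal C_i(\mu_j)$ of attainable pairs. The second define a compact convex set $\mathcal P_i$ of policies.

Choose the constants recursively. Suppose that, before step $k$, one player obeys the $\alpha$-bounds and the other obeys the $b$-bounds. Then $\mathbb E[|x_l|^2\mid\nu]\le\beta_k$ for $l\le k$, where $\beta_k$ depends only on the earlier constants. Put $\alpha_k=C_0(\beta_k+L)$, with $C_0$ large. By (ND), $\Theta_\nu$ is bounded on $\mathcal C_i(\mu_j)$. The step-$k$ part of $\Psi_i$ is thus bounded in terms of constants already chosen. Take $b_k$ to be such a bound for both players.

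*Fixed point.* For $\mu_j\in\mathcal P_j$, the sets $\mathcal C_i(\mu_j)$ are compact, convex and contained in one closed ball. They have a closed graph and the common strictly feasible point $(0,\delta I)$, so they vary continuously with $\mu_j$. By Berge's theorem, the sets $\mathrm{BR}_i(\mu_j)$ of optimal pairs are nonempty, convex and upper hemicontinuous.

By construction, $\Psi_i$ maps the graph of $\mathcal C_i$ into $\mathcal P_i$. Extend it continuously with values in $\mathcal P_i$, by Tietze's theorem followed by projection. Kakutani's theorem gives a fixed point of
$$(\mu_1,\mu_2,\theta_1,\theta_2)\mapsto\{\Psi_1(\theta_1,\mu_2)\}\times\{\Psi_2(\theta_2,\mu_1)\}\times\mathrm{BR}_1(\mu_2)\times\mathrm{BR}_2(\mu_1).$$
There, each $\mu_i$ is optimal against $\mu_j$ subject to the $\alpha$-bounds.

*The bounds are inactive.* Let $\mathrm P_i$ switch at $\nu$ to the CE policy with $\xi=0$, and write $\mathbb E^{(i)}$ for the resulting expectation. By induction, its input at each step $l\ge k$ has second moment at most $C\beta_l\le\alpha_l$. The switch is therefore feasible, and cannot improve on $\mu_i$.

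Apply Lemma 1 and add the inequalities for $i=1,2$. The costs under $(\mu_1,\mu_2)$ cancel because $\ell_1+\ell_2=0$, leaving
$$\sum_i\mathbb E^{(i)}\Big[\int_{kh}^{Lh}|d|^2dt\;\Big|\;\nu\Big]\le C(\beta_k+L).$$
The switch by $\mathrm P_i$ does not change the current segment $u_{j,\nu}=d_j+K_jx$. Hence (15) gives $\mathbb E\|u_{j,\nu}\|^2\le C(\beta_k+L)$, with $C$ independent of $C_0$. For $C_0>C$, no $\alpha$-bound is active. A local optimum of an affine function on a convex set is global, which proves the lemma. ∎

### C. Bounds Independent of the Horizon

Fix the saddle point $\mu=\mu^L$ of Lemma 3. All policies in this subsection are $\mathcal U_i^L$-valued.

A *stage* is the instant $k^-$ just before, or $k^+$ just after, the transmissions at $kh$. At a stage with public history $\nu$, put
$$z_i=(y_i,n_i),\qquad Z=(x,z_1,z_2),\qquad\hat Z_i=\mathbb E[Z\mid\mathtt I_i],\qquad\tilde x_i=x-\mathbb E[x\mid\mathtt I_i].$$
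If both players follow $\mu$ from an arbitrary value of $Z$, the expected remaining integral of $\ell_i$ is $Z^\top M_iZ+\kappa_i^0$. The symmetric matrices $M_i$ and constants $\kappa_i^0$ depend only on the stage and $\nu$. They satisfy $M_1+M_2=0$ and $\kappa_1^0+\kappa_2^0=0$.

Under $\mu$, the remaining cost of $\mathrm P_i$ given $\mathtt I_i$ is therefore
$$\kappa_i+\hat Z_i^\top M_i\hat Z_i,\qquad\kappa_i:=\kappa_i^0+\mathbb E[(Z-\hat Z_i)^\top M_i(Z-\hat Z_i)\mid\nu].$$
Almost surely no continuation does better, since a deviation can be confined to any event in $\mathtt I_i$. The two costs have opposite means, so
$$g:=\kappa_1+\kappa_2=-\sum_i\mathbb E[\hat Z_i^\top M_i\hat Z_i\mid\nu].$$

At stage $k^-$, put $g_k=\mathbb Eg$ and $a_k=\mathbb E(|\tilde x_1|^2+|\tilde x_2|^2)$. Thus $g_L=0$ and $a_0=2\operatorname{tr}\Sigma_0$. Let $\mathcal E_k=\mathbb E\int_{kh}^{(k+1)h}|d|^2dt$ under $\mu$.

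**Step 1: Restarting.** *Whatever $\mathrm P_i$ has played against $\mu_j$ before a stage, it has a continuation of conditional cost at most $\kappa_i$.*

Split $(x,z_j)$ into its conditional mean and its estimation error. By Lemma 2, the error is the same as under $\mu$. Since $\mu_j$ is linear in $z_j$, the future trajectory can be realized as the sum of two trajectories.

- The first starts from the error and carries the future noise. On it, $\mathrm P_i$ plays $\mu_i$ with its memory $z_i$ set to zero. Its expected cost is $\kappa_i$.
- The second starts from the mean and has no noise. On it, $\mathrm P_i$ plays CE from the exact state. Its expected cost is at most $0$, by Lemma 1 with $G=0$.

The player can simulate the second trajectory, and so recover its samples of the first. Given $\mathtt I_i$ and the whole schedule, the first is centered and the second is deterministic. The cross terms vanish, proving the claim.

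By optimality, it follows that $\hat Z_i^\top M_i\hat Z_i\le0$. In particular $g\ge0$.

**Step 2: Energy estimates.** Let $\mathrm P_i$ follow $\mu_i$ until $k^-$, switch to CE from $\xi=\mathbb E[x_k\mid\mathtt I_i]$, and restart as in Step 1 at time $\sigma h$. The restart is made either at $m^-$, with $\sigma=m>k$ fixed, or at $\sigma^+$ for a stopping time $\sigma\le L$. Let $\kappa_i'$ be the value of $\kappa_i$ there, and let $\mathbb E^{(i)}$ refer to this deviation. Optimality and Lemma 1 give
$$\kappa_i+\hat Z_i^\top M_i\hat Z_i+\epsilon\,\mathbb E^{(i)}\Big[\int_{kh}^{\sigma h}|d|^2dt\;\Big|\;\mathtt I_i\Big]\le\mathbb E\big[C(|\tilde x_i|^2+\sigma-k)+\kappa_i'\mid\nu\big].\tag{20}$$
For $\sigma=m$, take expectations and add over $i$. The first two terms cancel in the sum, so
$$\sum_i\mathbb E^{(i)}\int_{kh}^{mh}|d|^2dt\le C(a_k+m-k+g_m).$$
We deduce that
$$\sum_{l=k}^ma_l\le C(a_k+m-k+g_m),\qquad\mathcal E_k\le C(1+a_k+g_{k+1}).\tag{21}$$

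For the first estimate, $\mathrm P_i$'s estimation errors are unchanged by its deviation. In mean square they are at most those of the predictor $e^{\tilde A(t-kh)}\xi$, to which (15) applies.

For the second, take $m=k+1$ and $\eta=x-e^{\tilde A(t-kh)}x_k$. On step $k$, the signal
$$\bar u_j:=u_j-K_je^{\tilde A(t-kh)}x_k=d_j+K_j\eta$$
is unchanged by $\mathrm P_i$'s deviation. So (15) gives $\mathbb E\|\bar u_j\|^2\le C(1+a_k+g_{k+1})$ for both $j$. Under $\mu$ we have $d\eta=(A\eta+B_1\bar u_1+B_2\bar u_2)dt+G\,dW$ with $\eta(kh)=0$, and $d_j=\bar u_j-K_j\eta$. This bounds $\mathcal E_k$.

**Step 3: The gap identity.** At any stage, $\mathrm P_i$ may continue with $\mu_i$ after adding an arbitrary vector to its memory $z_i$. First-order optimality shows that the $z_i$-block of $M_i\hat Z_i$ vanishes. Let $\pi_i$ be its $x$-block.

The $z_j$-block of $Z-\hat Z_j$ also vanishes, so $(Z-\hat Z_j)^\top M_i\hat Z_i=\tilde x_j^\top\pi_i$. Therefore
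$$\mathbb E[\hat Z_i^\top M_i\hat Z_i\mid\nu]=\mathbb E[Z^\top M_i\hat Z_i\mid\nu]=\mathbb E[\hat Z_j^\top M_i\hat Z_i+\tilde x_j^\top\pi_i\mid\nu].$$
On adding over $i$, the terms $\hat Z_j^\top M_i\hat Z_i$ cancel. This gives
$$g=-\mathbb E[\tilde x_2^\top\pi_1+\tilde x_1^\top\pi_2\mid\nu].\tag{22}$$
We claim that
$$g_m\le C(1+a_{m-1}+a_m),\qquad1\le m\le L.\tag{23}$$

Under (a), $\mathrm P_i$ can shift $x_m$ by any vector $\xi$, by adding an input of norm at most $C|\xi|$ on step $m-1$. To first order, its conditional cost from $m^-$ onward changes by $2\xi^\top\pi_i$. Its conditional cost on step $m-1$ changes by at most $C|\xi|\,\big(\mathbb E[\int_{(m-1)h}^{mh}|d|^2dt\mid\mathtt I_i]\big)^{1/2}$. By optimality the two changes cancel, so $\mathbb E|\pi_i|^2\le C\mathcal E_{m-1}$. Now (21), (22) and the Cauchy–Schwarz inequality give
$$g_m\le C\sqrt{a_m(1+a_{m-1}+g_m)},$$
which implies (23).

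Under (b), apply (20) from stage $m^-$ with $\sigma=\min(\tau_m,L)$, and drop the energy term. After a simultaneous transmission $\tilde x_1=\tilde x_2=0$, so (22) gives $\kappa_1'+\kappa_2'=0$. The same is true at time $L$. The right side of (20) does not depend on $z_i$, and $0$ lies in the support of the centered Gaussian vector $\hat Z_i$. By continuity we may put $\hat Z_i=0$. Adding over $i$ and taking expectations yields $g_m\le C(a_m+\mathbb E(\tau_m-m))$, and again (23) follows.

**Step 4: Uniform bounds.** We use the hole-filling iteration of [18]. Set $a_l=0$ for $l\notin[0,L]$. Fix $l_0\in[0,L]$ and let $s_r=\sum_{|l-l_0|\le2r}a_l$.

For $r\ge1$, apply (21) with $k=\max(0,l_0-2r)$ and $m=\min(L,l_0+2r)$. Either $k=0$, or $a_k$ occurs in $s_r-s_{r-1}$. Either $m=L$ and $g_m=0$, or both $a_{m-1}$ and $a_m$ occur there. By (23), for some $C>1$,
$$s_r\le C(r+s_r-s_{r-1}),\qquad\text{that is,}\qquad s_{r-1}\le(1-1/C)s_r+r.$$
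The sequence $s_r$ is eventually constant, so iteration gives
$$a_{l_0}=s_0\le\sum_{r\ge1}r(1-1/C)^{r-1}=C^2.$$
By (23) and (21), $g_k$ and $\mathcal E_k$ are bounded uniformly in $k$ and $L$. By (5), so are $\mathbb E|x(t)|^2$ for $t\le Lh$ and the expected input energy on each step.

**Step 5: Regret.** Let $\mathrm P_i$ use any policy until $m^-$ and then restart, and write $\mathbb E'$ for the resulting expectation. Optimality on the horizon $L$ gives
$$\mathbb E'\int_0^{mh}\ell_i\,dt+\mathbb E\kappa_i\ \ge\ \mathbb E\int_0^{mh}\ell_i\,dt+\mathbb E\kappa_i+\mathbb E[\hat Z_i^\top M_i\hat Z_i].$$
The last term is at least $-g_m$, because the two such terms are nonpositive and sum to $-g_m$. So $\mu^L$ satisfies (11) for all $m\le L$ and all $\mathcal U_i^L$-valued deviations, with $C$ independent of $L$.

### D. Passage to the Limit

For fixed $\nu$, Step 4 bounds $\mathbb E\|u^L_{i,\nu}\|^2$ uniformly in $L$. By induction on the length of $\nu$, (ND) bounds $H^L_{i,\nu}$, and then (3) bounds $\mathbb E\|n^L_{i,\nu}\|^2$. The numbers $J_m(\mu^L)$ are also bounded for each $m$.

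Choose a diagonal subsequence along which all gains converge weakly, all covariances $\mathbb E[\langle n^L_{i,\nu},f\rangle\langle n^L_{i,\nu'},f'\rangle]$ converge, and $J_m(\mu^L)\to v_m$ for each $m$. The limiting covariance is positive semidefinite, and has finite trace at each $\nu$ by Fatou's lemma. Together with the limiting gains, it defines linear-Gaussian policies $\mu_i^*$.

For fixed $t$, the state $x(t)$ and the earlier samples depend on the inputs through finitely many bounded linear functionals. Their second moments therefore converge. In particular, $\sup_t\mathbb E|x(t)|^2\le C$ under $\mu^*$.

Now fix a linear-Gaussian $\mu_2$ with values in some $\mathcal U_2^{L_0}$, and consider the pairs $(\mu_1^L,\mu_2)$. By the same observation and bounded convergence, the state costs and the energy of $u_2$ converge. The energy of $u_1$ is lower semicontinuous, by Fatou's lemma in an orthonormal basis. Step 5 thus gives
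$$J_m(\mu_1^*,\mu_2)\le v_m+C.$$
Projecting gains and seeds onto $\mathcal U_2^{L_0}$ and letting $L_0\to\infty$ extends this to every linear-Gaussian $\mu_2$. Lemma 2 extends it to every admissible $\mu_2$.

The energy of $u_2$ enters $J_m$ with a minus sign, so the same argument gives $J_m(\mu_1,\mu_2^*)\ge v_m-C$. Both bounds apply to $\mu^*$ itself, and (11) follows. ∎

## Appendix II: Proof of Theorem 2

Set $D^0=0$, and let $D^{n+1}$ solve $-\dot D=\mathcal R_i(D)$ with $D(h)=p_iD^n(0)$. By comparison, these iterates are positive semidefinite and nondecreasing while they exist. If they are bounded, they converge to the minimal solution $D_i$ of (12).

*Part 1.* Let $\Delta$ solve (12) for $i=1$ at some $p'>p$. Choose $\beta>0$ with $\Delta B_2B_2^\top\Delta\preceq\beta\Delta$ on $[0,h]$, and put $\phi(s)=1+\epsilon_0e^{2\beta(h-s)}$. For small $\epsilon_0$ we have $\phi\le2$, and hence $-\dot\phi\ge\beta\phi(\phi-1)$. Then $D=\phi\Delta$ satisfies
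$$-\dot D\succeq\phi\,\mathcal R_1(\Delta)+\phi(\phi-1)\Delta B_2B_2^\top\Delta\succeq\mathcal R_1(D)+\epsilon_0\Lambda_1.$$
For small $\epsilon_0$ we also have $D(h)=(1+\epsilon_0)p'\Delta(0)\succeq pD(0)$. This verifies (10). If $q<1$, the wait for a simultaneous transmission is geometric, so (b) holds.

*Part 2.* For $\dot\eta=F_1\eta+B_2v$ with $\eta(0)=\eta_0$, define
$$\Gamma_n(\eta_0,v)=\int_0^{nh}p^{\lfloor t/h\rfloor}\big(|K_1\eta|^2-|v|^2\big)dt.$$
Suppose that $\Gamma_n(0,v)\le0$ for all $n$ and $v$. Steering from $0$ to $\eta_0$ in one step shows that $p\,\Gamma_n(\eta_0,v)\le C|\eta_0|^2$ for all $n$ and $v$. On the other hand, using $v=0$ on $[0,s]$ and the Riccati feedback afterwards gives
$$\sup_v\Gamma_n(\eta_0,v)\ge|e^{F_1s}\eta_0|^2_{D^n(s)}$$
wherever $D^n(s)$ exists. As $p>0$, the iterates exist and are bounded, contradicting $p>p_c$. Thus $\Gamma:=\Gamma_n(0,v)>0$ for some $n$ and $v$. Scaling $v$ makes $\Gamma$ as large as we wish.

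Divide time into blocks of $n$ steps. At the start of each block, $\mathrm P_2$ draws an independent fair sign and starts a probe $(\eta^*,v^*)=\pm(\eta,v)$. The probe is set to zero at $\mathrm P_1$'s next transmission or at the end of the block, whichever comes first. Let $\xi(0)=0$ and $\dot\xi=\tilde A\xi$, and add $\eta^*$ to $\xi$ whenever a probe stops. Then $\xi+\eta^*$ is continuous and uniformly bounded. The policy is
$$u_2=K_2(\xi+\eta^*)+v^*.$$

Put $e=x-\xi-\eta^*$ and $r=u_1-K_1\xi$. Then
$$de=(Ae+B_1r)dt+G\,dW,\qquad d_1=(r-K_1e)-K_1\eta^*,\qquad d_2=v^*-K_2e.$$
While a probe runs, $(e,r)$ is independent of its sign given the schedule, so the cross terms have mean zero. Each block contributes $\Gamma$. Applying (6) to both $x$ and $e$ gives, for $T=mh$,
$$\mathbb E\int_0^Tc\,dt=\frac{\Gamma T}{nh}+O(1)+\mathbb E\int_0^T(|e|_Q^2+|r|^2)dt+\mathbb E\big[|e(T)|_P^2-|x(T)|_P^2\big].$$
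Since $x-e$ is bounded, the last term is at least $-\delta\,\mathbb E|e(T)|_Y^2-O(1)$ for any fixed $\delta>0$. By (18), for small $\delta$ the last two terms together are at least $-CT-O(1)$, with $C$ independent of $v$. The limiting average is therefore at least $\Gamma/(nh)-C$, which can be made larger than $M$.

*Part 3.* Equation (9) gives $A^\top S+SA+Q\preceq0$. With $S\succeq0$ and observability, this makes $A$ Hurwitz.

The Riccati flow associated with (4), started from $0$, is nondecreasing and has $S$ as a supersolution. It therefore converges to a solution of (4) between $0$ and $S$. Minimality gives $P\preceq S$. Expanding (8) and using (4) and (9) gives $\mathcal R_1(S-P)=0$. So (12) is solvable at $p=1$.

If $A_S=A+B_2B_2^\top S$ is Hurwitz, let $Y_S\succ0$ solve $A_S^\top Y_S+Y_SA_S=-I$. For small $\delta>0$,
$$\mathcal R_1(S-P+\delta Y_S)=-\delta I+O(\delta^2)\prec0.$$
The constant matrix $S-P+\delta Y_S$ then satisfies (10) for every schedule.

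*Part 4.* Fix $p_i<1$. For small $h$, the map $D^n(0)\mapsto D^{n+1}(0)$ preserves the positive semidefinite matrices of norm at most $1$. On them it is a contraction with constant $p_i+O(h)$. Thus (12) is solvable, which proves $p_c\to1$. Integrating (12) gives first $D_i=O(h)$, and then
$$D_i(s)=\Big(\frac h{1-p_i}-s\Big)\Lambda_i+O(h^2).\qquad∎\tag{24}$$

## Appendix III: Proof of Theorem 3

*Best responses.* In Lemma 1, use the matrix $D$ from Part 1 of Appendix II. By (17), each $\bar D_i$ is then a supersolution of (12). The minimal solutions therefore exist and satisfy $D_i\preceq\bar D_i$. Extend them periodically in time.

Let $\mathrm P_i$ play CE, and put $r_j=d_j-B_j^\top D_ie_i$. By (7) and (12), the jumps of $|e_i|^2_{D_i}$ have mean zero, and
$$\operatorname{drift}|e_i|^2_{D_i}=-\ell_i-|r_j|^2+\operatorname{tr}(D_iGG^\top).\tag{25}$$
Up to terms that no policy affects, $\mathrm P_j$ thus minimizes $\mathbb E\int_0^T|r_j|^2dt+\mathbb E|e_i(T)|^2_{D_i}$. By Lemma 2, $r_j-\mathbb E[r_j\mid\mathtt I_j]$ does not depend on its policy. The linear policy
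$$u_j=\mathbb E[K_jx+B_j^\top D_ie_i\mid\mathtt I_j]$$
makes $\mathbb E[r_j\mid\mathtt I_j]=0$.

Under this response, and also under the CE pair, $(e_i,d)$ starts afresh at each simultaneous transmission. We check that $d$ has finite expected energy on each cycle, including the initial one. Stop the cycle at a bounded time and then use monotone convergence.

- For the CE pair, add (16) over the two players. Between resets $e_i$ obeys the stable equation (5), so $e_i$ and $r_j$ also have finite energy per cycle.
- For the response, subtract (25) from (17) and use $\bar D_i\succeq D_i$. This bounds $\epsilon\,\mathbb E\int|d|^2dt$ over a cycle by $C+\mathbb E\int|r_j|^2dt$. The last integral is no larger than under the CE pair.

In both cases the expected energy of $d$ per step is therefore bounded, and so are $\mathbb E|x(t)|^2$ and $\mathbb E|e_i(t)|^2$. The long-run averages exist by the renewal-reward theorem. It follows that the response is optimal, and that $\rho_j$ is the long-run average of $\mathbb E\big|\mathbb E[r_j\mid\mathtt I_j]\big|^2$ under the CE pair.

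Let $t'$ be $\mathrm P_j$'s latest sampling time, or $0$ if there is none, and put
$$f_j(t)=\int_{t'}^te^{F_j(t-s)}B_id_i(s)\,ds.$$
By (7), $e_j-f_j$ has zero conditional mean given $\mathtt I_j$. Under the CE pair, then,
$$\mathbb E[r_j\mid\mathtt I_j]=-\mathbb E[K_jf_j+B_j^\top D_ie_i\mid\mathtt I_j].\tag{26}$$

*Part 1.* Let $\mathcal V_j$ be the reachable subspace of $(A,B_j)$, which is also that of $(F_i,B_j)$. Condition (13) says that $K_i\mathcal V_j=0$ for $i=1,2$.

Suppose that it holds. By induction, every iterate $D^n$ for $\mathrm P_i$ annihilates the $F_i$-invariant subspace $\mathcal V_j$, so $B_j^\top D_i=0$. Also $f_j\in\mathcal V_i$, so $K_jf_j=0$. By (26), $\rho_j=0$.

Conversely, consider the event that both players transmit at step $k-1$ and only $\mathrm P_j$ transmits at step $k$. Its probability is positive and independent of $k$ and $h$. On this event, $\mathrm P_j$ knows $e_i(kh)=w_{k-1}$. During step $k$, (26) is a continuous matrix function of time applied to $w_{k-1}$, and its initial value is $-B_j^\top D_i(0)w_{k-1}$. Since $w_{k-1}$ is nondegenerate, $\rho_j=0$ forces $B_j^\top D_i(0)=0$. But (12) gives
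$$D_i(0)\succeq\int_0^he^{F_i^\top s}\Lambda_ie^{F_is}ds.$$
So $K_ie^{F_is}B_j=0$ on $[0,h]$, which means $K_i\mathcal V_j=0$.

*Part 2.* Under the CE pair, $e=(e_1,e_2)$ solves a linear stochastic equation between resets. Over one step, $\mathbb E|e|^2$ is multiplied by at most $1+O(h)$ and increased by $O(h)$. The transmissions then multiply it by at most $\max(p,q)<1$. Hence $\limsup_t\mathbb E|e(t)|^2=O(h)$.

Likewise, for large times, one step multiplies $(\mathbb E|f_j|^2)^{1/2}$ by at most $1+O(h)$ and adds $O(h^{3/2})$. The transmissions then multiply it by $\sqrt{p_j}$. Hence $\limsup_t\mathbb E|f_j(t)|^2=O(h^3)$.

Now (24) and (26) give $\rho_j=O(h^3)$. By the saddle-point inequalities, the equilibrium value lies between $J(\mathrm{CE})-\rho_1$ and $J(\mathrm{CE})+\rho_2$.

Finally, take $j=2$ on the event used in Part 1. At time $kh+s$,
$$\mathbb E[e_1\mid\mathtt I_2]=(I+O(h))w_{k-1},\qquad\mathbb E[K_2f_2\mid\mathtt I_2]=\big(sB_2^\top\Lambda_1+O(h^2)\big)w_{k-1}.$$
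Substituting these and (24) into (26) gives
$$\mathbb E[r_2\mid\mathtt I_2]=-\Big(\frac h{1-p}B_2^\top\Lambda_1+O(h^2)\Big)w_{k-1}.$$
Since $\operatorname{Cov}w_{k-1}=hGG^\top+O(h^2)$, we obtain $\liminf_{h\to0}\rho_2/h^3>0$ whenever $B_2^\top\Lambda_1G\ne0$. ∎
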